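# Oracle-Competitive Acquisition of Counterfactual Evidence under Outcome Noise or Additive Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Conclusions about different outcomes near a query require labeled cases, and the cheapest way to support many overlapping regions depends on outcomes not yet seen. We measure the cost of this ignorance against an *oracle*: an adaptive procedure tailored to the true outcome probabilities, but still required to give valid confidence intervals. We assume a known feature distribution and outcome probabilities in $[\kappa,1-\kappa]$, and we allow additive slack $\varepsilon$. Either $\kappa$ or $\varepsilon$ may be zero, but not both. We show that a single batch of $O(B/(\rho(\kappa+\varepsilon)))$ expected labels, chosen without seeing any outcome, competes with every oracle of budget $B$. For each region outside a fraction $\rho$, our interval lies inside the oracle's, up to the slack, with probability at least $0.9$. The bound does not depend on the dimension, the number of regions, or their overlaps. In the worst case it is optimal up to a constant, even among adaptive procedures. If some oracle of budget $B$ reports each of $M$ regions, a label-aware version reports them all, up to the slack, at simultaneous confidence $1-\delta$ with $O(B\log(M\log(2B)/\delta)/(\kappa+\varepsilon))$ expected labels. The factor $\log(M/\delta)$ is necessary.

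## 1 Introduction

Data-grounded counterfactual analysis raises a practical question: *which outcomes should be observed to make conclusions about nearby alternatives reliable?* Support-Aware Counterfactual Analysis (SACA; Anonymous, 2027) estimates how often the outcome differs in distance–direction regions around a query. It abstains where cases are scarce and acquires labels greedily to raise regional counts. Its acquisition guarantee concerns those counts, and it leaves open a global guarantee for acquisition that reacts to observed labels.

Two examples show why counts are not enough. Suppose two regions near a denied applicant share 1% of their mass, and approvals occur exactly in the shared part. Starting from no labels, a greedy count rule takes every case from the overlap and estimates both approval rates as $1$, although both equal $0.01$. Next, suppose that many regions share three quarters of their mass. If approvals are frequent in the shared part, a few labels there prove that every approval rate exceeds one half. If that part is evenly split, each region needs labels of its own. Thus a large count may support nothing, and the best allocation depends on the unknown outcomes.

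We introduce **balanced acquisition**, which replaces the count objective and remains valid under uneven sampling. We compare it with every valid procedure, including one that is told the outcome probabilities and only has to verify them.

Suppose the feature distribution is known and the outcome probabilities are bounded away from zero and one. We prove that advance knowledge and adaptivity together save only a constant factor of labels on 99% of the regions, with no loss in the interval endpoints. Covering all regions costs a logarithmic factor. For arbitrary outcomes, including a deterministic classifier on a finite pool, the same statements hold with any fixed additive slack. Lower bounds show that the dependence on noise or slack, on the exceptional fraction, and on the number of regions cannot be improved.

## 2 Problem Formulation

**Cells and regions.** Consider $M$ regions, possibly around many queries. They partition the feature space into $N$ cells. Acquiring a fresh case from cell $i$ reveals an independent Bernoulli$(\eta_i)$ label, with $1$ denoting the counterfactual outcome. The targets are

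$$p_j(\eta)=\sum_{i=1}^N a_{ji}\eta_i,\qquad a_{ji}\ge0,\qquad 0<A_j:=\sum_i a_{ji}\le1 .$$

The weights depend only on the feature distribution and are known. Conditional cell masses give SACA's regional probabilities. Unconditional masses give the cumulative cone masses that determine its reach. A probability vector $\nu$ records the importance of each region.

**Procedures and oracles.** A procedure chooses cells, possibly adaptively and at random, then stops and outputs pairs $(L_j,U_j)$. It is *$\delta$-valid* if, for every $\eta'\in[0,1]^N$ and every $j$,

$$\Pr\nolimits_{\eta'}\big(L_j>p_j(\eta')\big)\le\delta,\qquad \Pr\nolimits_{\eta'}\big(U_j<p_j(\eta')\big)\le\delta .$$

An *oracle for $\eta$ with budget $B\ge1$* is any $0.01$-valid procedure that uses at most $B$ labels in expectation under $\eta$. It may be designed for this one $\eta$, and its intervals need not hold simultaneously. We write $(L_j^*,U_j^*)$ for its output.

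**Reporting rules.** Each region has a set $\mathcal A_j$ of reportable pairs $(l,u)$, closed under raising $l$ and lowering $u$. Examples are the accuracy rule $u-l\le2w$ and the threshold rule "$l>t$ or $u<t$". A pair is *$\varepsilon$-reportable* if $(l+\varepsilon,u-\varepsilon)\in\mathcal A_j$. Let $B^*(\eta)$ be the infimum of the budgets of oracles for $\eta$ that report each region with probability at least $1/10$.

**Noise and slack.** Fix $\kappa\in[0,1/2]$ and $\varepsilon\in[0,1]$ with $s=\kappa+\varepsilon>0$. Our efficiency guarantees apply when $\eta\in[\kappa,1-\kappa]^N$. Validity never relies on this condition.

## 3 Balanced Acquisition

### 3.1 Reporting under Uneven Sampling

A design consists of rates $n_i\ge0$ and scales $\lambda_j>0$. We independently acquire Poisson$(n_i)$ cases from each cell and let $S_i$ count the positive labels. The *stake* of region $j$ in cell $i$ is

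$$u_{ji}=\min\Big\{1,\frac{a_{ji}}{\lambda_jn_i}\Big\},$$

with $u_{ji}=\mathbb I[a_{ji}>0]$ if $n_i=0$. With $\ell=\ln(1/\delta)$, the lower endpoint is

$$L_j=\lambda_j\Big[\sum_iS_i\ln(1+u_{ji})-\ell\Big]_+ .\tag{1}$$

The upper endpoint is $A_j$ minus the same expression computed from the negative labels. Capping the stakes lets a region discard the mass it cannot afford to sample.

### 3.2 Balancing the Design

The design has two modes. The *slack mode*, used when $\varepsilon\ge\kappa$, sets $c(u)=u$ and $\lambda_j=\varepsilon/(3\ell)$. The *exact mode*, used when $\kappa>\varepsilon$, sets $c(u)=u\min\{1,u/\kappa\}$ and $h=4\ell/\kappa$. It requires each region to satisfy

$$\sum_in_ic(u_{ji})=h,\quad\text{or}\quad u_{ji}=1\text{ whenever }a_{ji}>0 .\tag{2}$$

In either mode, the design is *$\theta$-balanced* if

$$\sum_j\nu_jc(u_{ji})\le\theta\qquad\text{for every cell }i.\tag{3}$$

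To improve on (1) by more than the slack, an oracle must rule out the alternative that lowers each $\eta_i$ by $2u_{ji}$, truncated at zero. One label from cell $i$ carries $O(c(u_{ji}))$ evidence against this alternative. Condition (3) therefore limits what any single label can do for the regions on average.

### 3.3 Label-Aware Acquisition

The label-aware rule has overall error probability $\delta\le1/4$ and runs in phases $k=1,2,\dots$. Phase $k$ has $R_k=4\lceil\ln(4Mk^2/\delta)\rceil$ rounds.

1. In each round, set $\nu_j\propto3^{f_j}$, where $f_j$ counts the earlier rounds of this phase in which region $j$ was not $\varepsilon$-reportable.
2. Acquire a fresh batch from a $\theta$-balanced design with $\theta=10^{-6}2^{-k}$ and $\ell=\ln100$, and compute its intervals.
3. After the last round, give each region its $(R_k/4)$-th largest lower endpoint and its $(R_k/4)$-th smallest upper endpoint. Stop if all these pairs are $\varepsilon$-reportable.

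Within a phase, selection uses only one bit of feedback per region per round.

## 4 Theoretical Analysis

We ask what one batch can achieve, what feedback adds, and which losses are unavoidable. Throughout, $\eta\in[\kappa,1-\kappa]^N$. Appendix A contains the formal statements and proofs.

**Matching every oracle with one batch.** Theorem 1 gives a $\delta$-valid design with

$$O\Big(\frac{B\log(1/\delta)}{\rho\,(\kappa+\varepsilon)}\Big)\tag{4}$$

expected labels. Against any oracle of budget $B$, each region outside a set of weight $\rho$ satisfies $L_j\ge L_j^*-\varepsilon$ and $U_j\le U_j^*+\varepsilon$ with probability at least $0.9$. Corollary 1 converts this into a guarantee on the regions actually reported, with simultaneous validity. Proposition 1 covers finite pools with deterministic outcomes.

The oracle may spend its whole budget on one group of queries. Taking $\rho$ to be a tenth of that group's weight shows that 90% of the group is matched anyway. Up to a factor $O(1/s)$ at fixed confidence, most of each group does as well as if the group controlled its share of the budget and knew the outcomes.

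**Reporting every region.** Theorem 2 shows that the label-aware rule makes all regions $\varepsilon$-reportable with

$$O\Big(\frac{B^*(\eta)}{\kappa+\varepsilon}\,\log\frac{M\log(2B^*(\eta))}{\delta}\Big)\tag{5}$$

expected labels, without knowing $B^*(\eta)$. For $\kappa>0$, Corollary 2 finds the nearest region whose evidence reaches a threshold, at one further factor $\log(2M)$.

**Identifying the unavoidable losses.** Theorem 3 shows that the order $B/(\rho s)$ in (4) is necessary even for adaptive procedures. In particular, no finite factor works when $\kappa=\varepsilon=0$. It also shows that $\log(M/\delta)$ is necessary in (5), and that reporting every region without feedback can cost a factor of order $M$.

## 5 Related Work

Counterfactual methods return nearby alternatives (Wachter et al., 2018), sometimes constrained by observed data (Poyiadzi et al., 2020). The regional targets, the option to abstain, and the acquisition question come from Anonymous (2027). We answer that question with a different rule and make no claim about SACA's own label-aware variant.

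Sequential design achieves instance-optimal constants as $\delta\to0$ for a fixed instance (Chernoff, 1959; Garivier & Kaufmann, 2016). At moderate confidence, finding an answer can cost more than verifying it (Simchowitz et al., 2017). Recent work settles this cost for best-arm identification up to an additive term (Aronow et al., 2026) and studies active estimation of separately sampled group means (Aznag et al., 2026). Grossman et al. (2020) study the corresponding benchmark for decision trees.

The closest finite-sample results for overlapping targets concern transductive linear bandits and level sets (Fiez et al., 2019; Mason et al., 2022). Their design criteria do not exploit bounded means and can exceed $B^*$ by a factor of order $M$. For example, give each region weight $3/4$ on one shared cell and $1/4$ on a private cell, let $\eta\equiv3/4$, and use the threshold $1/2$. The criterion $\min_q\max_j(p_j-1/2)^{-2}\sum_ia_{ji}^2/q_i$, over probability vectors $q$, is at least $M$. Here $B^*=O(1)$, so (5) is $O(\log(M/\delta))$.

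Several tools are borrowed. Equation (1) combines truncated importance weights (Ionides, 2008) with logarithmic smoothing (Sakhi et al., 2024). The fixed point behind (3) is modeled on Lindahl equilibria for public goods (Foley, 1970; Fain et al., 2016). Lemma 3 adapts the usual change of measure (Kaufmann et al., 2016). The reweighting follows Clarkson (1995) and its use in collaborative learning (Nguyen & Zakynthinou, 2018). Theorem 3(b) is a standard noisy-query argument (cf. Feige et al., 1994). What is new, to our knowledge, is that one outcome-blind design dominates the interval endpoints of every adaptive oracle on most regions, at the optimal order of cost.

## 6 Conclusion

With known features, and with outcome noise or additive slack, acquiring counterfactual evidence is nearly as cheap as verifying it, however the regions overlap. The results are theoretical, and the constants are large and unoptimized. The slack design needs only a one-dimensional search per cell. The exact design uses a fixed point, and our efficient substitute loses logarithmic factors (Proposition 2). Removing that loss and allowing unknown cell weights remain open.

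## A Detailed Proofs

Given a design and $\eta\in[\kappa,1-\kappa]^N$, define

$$\eta^{(j)}_i=[\eta_i-2u_{ji}]_+,\qquad \tau_j=p_j(\eta^{(j)}).$$

We show that our lower endpoint reaches $\tau_j$ up to the slack, while an oracle's rarely exceeds it. All implied constants are absolute.

### A.1 Validity and Accuracy of the Intervals

**Lemma 1.** *The intervals of Section 3.1 are $\delta$-valid for every design. With probability at least $1-\delta$, we have $L_j\ge\tau_j-2\lambda_j\ell$ in the slack mode and $L_j\ge\tau_j$ in the exact mode.*

*Proof.* Drop the index $j$ and let $Z=\sum_iS_i\ln(1+u_i)$. The $S_i$ are independent Poisson$(n_i\eta_i)$ variables, and $\lambda n_iu_i\le a_i$. Hence, for any $\eta\in[0,1]^N$,

$$\mathbb Ee^{Z}=\exp\Big(\sum_in_i\eta_iu_i\Big)\le e^{p/\lambda},\qquad \mathbb Ee^{-Z}=\exp\Big(-\sum_i\frac{n_i\eta_iu_i}{1+u_i}\Big).$$

Markov's inequality applied to $e^Z$ gives $\Pr(L>p)\le\delta$. Complementing the labels handles $U$. Applied to $e^{-Z}$, it gives, with probability at least $1-\delta$,

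$$L\ge\lambda\sum_in_iu_i\frac{\eta_i}{1+u_i}-2\lambda\ell .$$

For $\eta_i\ge\kappa$,

$$\frac{\eta_i}{1+u_i}-[\eta_i-2u_i]_+\ge\tfrac12\min\{\kappa,u_i\},$$

because the left side is at least $u_i$ when $\eta_i\ge2u_i$ and at least $\eta_i/2$ otherwise. For each $i$, either $a_i=\lambda n_iu_i$, or $u_i=1$ and $[\eta_i-2u_i]_+=0$. Thus $\tau=\lambda\sum_in_iu_i[\eta_i-2u_i]_+$, and

$$L\ge\tau+\lambda\Big(\tfrac12\sum_in_iu_i\min\{\kappa,u_i\}-2\ell\Big).$$

This proves the slack claim. In the exact mode, $u\min\{\kappa,u\}=\kappa c(u)$, so the bracket vanishes under the first alternative of (2). Under the second, $\tau=0\le L$. ∎

### A.2 Existence of Balanced Designs

**Lemma 2.** *For every $\theta>0$ there is a $\theta$-balanced design with $\sum_in_i\le16\ell/(\theta s)$.*

*Proof.* In the slack mode, put $\lambda=\varepsilon/(3\ell)$ and

$$n_i=\inf\Big\{x>0:\ \sum_j\nu_j\min\{1,a_{ji}/(\lambda x)\}\le\theta\Big\}.$$

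Then (3) holds, with equality when $n_i>0$. Therefore $\theta n_i\le\sum_j\nu_ja_{ji}/\lambda$. Summing gives $\sum_in_i\le3\ell/(\theta\varepsilon)$, and $\varepsilon\ge s/2$.

In the exact mode, consider the compact convex set

$$\mathcal N=\Big\{n:\ n_i\ge\frac h{\theta N}\text{ for all }i,\ \ \sum_in_i\le\frac{2h}\theta\Big\}.$$

Fix $j$ and write $u_i(t)=\min\{1,ta_{ji}/n_i\}$. Choose $t_0$ so large that $u_i(t_0)=1$ whenever $a_{ji}>0$ and $n\in\mathcal N$. The function $r(t)=\sum_in_ic(u_i(t))$ is continuous and nondecreasing, with $r(0)=0$. Some $t\in(0,t_0]$ therefore solves $r(t)=\min\{h,r(t_0)\}$, and $\lambda_j=1/t$ satisfies (2).

The resulting vector $u_j(n)$ does not depend on the chosen solution, since each coordinate is nondecreasing in $t$ and $c$ is strictly increasing. Its graph is a continuous image of the compact set of solution pairs $(n,t)$. Hence $u_j$ is continuous on $\mathcal N$. Define

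$$F(n)_i=\frac h{\theta N}+\frac{n_i}\theta\sum_j\nu_jc(u_{ji}(n)).$$

Since $\sum_in_ic(u_{ji}(n))\le h$ for each $j$, the map $F$ sends $\mathcal N$ into itself. Brouwer's theorem gives a fixed point. Dividing $n_i=F(n)_i$ by $n_i$ yields (3). Finally, $2h/\theta=8\ell/(\theta\kappa)$ and $\kappa\ge s/2$. ∎

### A.3 What an Oracle Cannot Exclude

Let $x_i$ be the expected number of labels that an oracle takes from cell $i$ under $\eta$, and set $I_j=\sum_ix_ic(u_{ji})$.

**Lemma 3.** *In either mode, $\Pr_\eta(L_j^*>\tau_j)\le0.01+8I_j+\sqrt{8I_j}$.*

*Proof.* Drop $j$ and write $\eta'=\eta^{(j)}$. In the exact mode, call a cell *small* if $u_i<\kappa/4$ and *large* otherwise. In the slack mode, call every cell large.

A large cell has $\eta_i-\eta_i'\le2u_i\le8c(u_i)$. A small cell has $\eta_i'\in[\kappa/2,1-\kappa]$, so its Bernoulli divergence satisfies

$$\mathrm{kl}(\eta_i,\eta_i')\le\frac{4u_i^2}{\eta_i'(1-\eta_i')}\le16c(u_i).$$

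Generate a label in a large cell as a zero, an unmarked one, or a marked one, with probabilities $1-\eta_i$, $\eta_i'$, and $\eta_i-\eta_i'$. The oracle does not see the marks. Let $P_0$ be the resulting law, and let $P_1$ be the law after changing only the small cells to $\eta'_i$.

Let $E_t$ be the event that the oracle stops within $t$ labels, outputs $L^*>\tau$, and draws no marked label. By the chain rule, the divergence from $P_0$ to $P_1$ over the first $t$ steps is at most $16I$. Pinsker's inequality gives $P_0(E_t)\le P_1(E_t)+\sqrt{8I}$.

Showing marked labels as zeros turns $P_1$ into the law under $\eta'$ and leaves runs in $E_t$ unchanged. Since $p(\eta')=\tau$, validity gives $P_1(E_t)\le0.01$. Under $P_0$, the expected number of marked labels is at most $8I$. Letting $t\to\infty$ completes the proof. ∎

### A.4 One Batch against Every Oracle

**Theorem 1 (Universal design).** *Let $B\ge1$, $\rho\in(0,1]$, and $\delta\in(0,0.01]$. There is a $\delta$-valid one-batch procedure with $O(B\log(1/\delta)/(\rho s))$ expected labels and the following property. For every $\eta\in[\kappa,1-\kappa]^N$ there are numbers $\tau_j,\sigma_j$ such that:*

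*(i) for every $j$, $\Pr_\eta(L_j\ge\tau_j-\varepsilon,\ U_j\le\sigma_j+\varepsilon)\ge1-2\delta$;*

*(ii) for every oracle for $\eta$ with budget $B$, there is a set $J$ with $\nu(J)\ge1-\rho$ such that $\Pr_\eta(L_j^*\le\tau_j,\ U_j^*\ge\sigma_j)\ge0.94$ for each $j\in J$.*

*Proof.* Use Lemma 2 with $\theta=10^{-5}\rho/B$. Let $\sigma_j$ be $A_j$ minus the value of $\tau_j$ computed for $1-\eta$. Lemma 1, applied to the labels and to their complements, gives validity and (i).

For any oracle, (3) implies

$$\sum_j\nu_jI_j=\sum_ix_i\sum_j\nu_jc(u_{ji})\le\theta B=10^{-5}\rho .$$

Hence $J=\{j:I_j\le10^{-5}\}$ has weight at least $1-\rho$. For $j\in J$, Lemma 3 gives $\Pr_\eta(L_j^*>\tau_j)\le0.02$. Complementing the labels leaves $I_j$ unchanged, so also $\Pr_\eta(U_j^*<\sigma_j)\le0.02$. ∎

**Corollary 1 (Reported regions).** *For $\delta\le0.01$, one batch of $O(B\log(M/\delta)/(\rho s))$ expected labels has the following property. Fix $\eta\in[\kappa,1-\kappa]^N$ and an oracle with budget $B$, and let $\mathcal S$ be the regions it reports with probability at least $1/10$. With probability at least $1-\delta$, all our intervals are correct, and all regions of $\mathcal S$ outside a set of weight at most $\rho$ are $\varepsilon$-reportable.*

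*Proof.* For $j\in\mathcal S\cap J$, the event in (ii) intersects the event that the oracle reports $j$. Thus $(\tau_j,\sigma_j)\in\mathcal A_j$, and our pair is $\varepsilon$-reportable on the event in (i). Apply Theorem 1 at level $\delta/(4M)$ and take a union bound. ∎

### A.5 Finite Pools

In the *pool model*, each cell is one case and $\eta\in\{0,1\}^N$. All procedures, including oracles, need to be valid only on $\{0,1\}^N$.

**Proposition 1.** *Theorem 1 and Corollary 1 hold in the pool model with $\kappa=0$ and $\varepsilon>0$.*

*Proof.* Take the slack design, with $\lambda=\varepsilon/(3\ell)$, and drop $j$. Read each case in $H=\{i:n_i\ge1\}$ once and use its contribution exactly. Apply (1) to the remaining cases. This is valid and does not increase the expected cost. Redefine

$$\tau=\sum_{i\in H}a_i\eta_i+\sum_{i\notin H}a_i[\eta_i-2u_i]_++\lambda\ell .$$

Lemma 1 gives $L\ge\tau-3\lambda\ell=\tau-\varepsilon$ with probability at least $1-\delta$.

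Form $\eta'$ by independently changing each positive case outside $H$ to zero with probability $\min\{1,4u_i\}$. Those with $u_i\ge1/4$ always change. Let $V$ contain the other positive cases outside $H$. They satisfy $a_i=\lambda n_iu_i\le\lambda$. If $D$ is the total weight changed within $V$, then

$$\mathbb Ee^{-D/\lambda}\le\exp\Big(-\sum_{i\in V}4u_i(1-e^{-a_i/\lambda})\Big)\le\exp\Big(-\sum_{i\in V}2u_ia_i/\lambda\Big).$$

With probability at least $1-\delta$, therefore, $D\ge\sum_{i\in V}2u_ia_i-\lambda\ell$, which implies $p(\eta')\le\tau$.

Run the oracle on $\eta$ and $\eta'$ with the same random seed. The runs differ only if the first reads a changed case, which has probability at most $4I$. Thus $\Pr_\eta(L^*>\tau)\le0.01+\delta+4I\le0.03$ on $J$. The upper endpoint is symmetric. ∎

### A.6 Label-Aware Acquisition

**Theorem 2 (All regions).** *Let $\delta\le1/4$. For every $\eta\in[0,1]^N$, the rule of Section 3.3 outputs an incorrect interval with probability at most $\delta$. If $\eta\in[\kappa,1-\kappa]^N$ and $B^*(\eta)<\infty$, it stops with all regions $\varepsilon$-reportable, and its expected cost is bounded by (5). With the batches of Proposition 1, the same holds in the pool model.*

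*Proof.* Given the past, each endpoint in a round is wrong with probability at most $0.01$. An aggregated endpoint is wrong only if at least $R_k/4$ rounds are wrong. This has probability at most

$$\binom{R_k}{R_k/4}0.01^{R_k/4}\le(0.04e)^{R_k/4}\le e^{-R_k/2}.$$

Phase $k$ therefore produces a wrong endpoint with probability at most $2Me^{-R_k/2}\le\delta/(8k^2)$. Summing over $k$ proves validity.

Suppose $2^k>B^*(\eta)$. Given the past, each round is the procedure of Theorem 1 with $B=2^k$, $\rho=0.1$, and level $0.01$. By the argument of Corollary 1, the expected $\nu$-weight of regions that are not $\varepsilon$-reportable is at most $0.1+0.02$.

Consequently, $W=\sum_j3^{f_j}$ grows in conditional expectation by a factor of at most $1.24$ per round. If some region fails in at least half of the rounds, the final $W$ is at least $3^{R_k/2}$. By Markov's inequality, this has probability at most

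$$M(1.24/\sqrt3)^{R_k}\le Me^{-R_k/3}\le\delta/4 .$$

Otherwise, every region succeeds in more than half of the rounds. Fewer than $R_k/4$ rounds have a lower endpoint above the aggregated one, and fewer than $R_k/4$ have an upper endpoint below the aggregated one. Some successful round has neither property, so the aggregated pair is $\varepsilon$-reportable.

Let $k_0\le\log_2(2B^*(\eta))$ be the first $k$ with $2^k>B^*(\eta)$. Phase $k\ge k_0$ is reached with probability at most $4^{-(k-k_0)}$. Each phase that is reached costs $O(2^kR_k/s)$ in expectation. Summing gives (5). ∎

**Corollary 2 (Nearest supported region).** *Let $\kappa>0$ and $\delta\le1/4$, order the regions by distance, and fix a threshold $t$. There is a procedure that, with error probability at most $\delta$, names an index $m$ with $p_m\ge t$ and $p_j\le t$ for all $j<m$, or declares that all $p_j\le t$. Suppose a competitor names the first index with $p_j>t$, or its absence, with error probability at most $0.01$ on every instance. If the competitor's expected cost at $\eta\in[\kappa,1-\kappa]^N$ is at most $B$, where $B\ge1$, then ours is*

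$$O\big(\kappa^{-1}B\log(2M)\log(M\log(2B)/\delta)\big).$$

*Proof.* Use $\varepsilon=0$ and the reporting rule "$l\ge t$ or $u\le t$". Let $m^*$ be the competitor's correct index, or $M$ if there is none. Convert its answer into intervals by setting $U_j^*=t$ before the named index, $L^*_j=t$ at that index, and all other endpoints to their trivial values. If it declares absence, set every $U_j^*=t$. This is an oracle that reports each $j\le m^*$ with probability at least $0.99$.

For $k=1,2,\dots$, binary search for a prefix length, treating length $0$ as a success and $M+1$ as a failure. Test a length by running phase $k$ on that prefix, with $\delta/M$ in place of $\delta$ in $R_k$. Stop when a successful prefix contains a lower endpoint at least $t$ or comprises all regions. Output the first such index, or declare absence.

There are at most $\lceil\log_2(M+1)\rceil\le M$ tests for each $k$, so all aggregated intervals are correct with probability at least $1-\delta$. If $2^k>B$, then with probability at least $3/4$ this search has no wrong interval and no failed prefix of length at most $m^*$. It then stops no later than its first successful prefix of length at least $m^*$. Sum the costs as in Theorem 2. ∎

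### A.7 Lower Bounds

**Theorem 3 (Optimality).**

*(a) Let $s\le1/8$, $\rho\le1/2$, and $B\ge200$. There is a region family, with uniform $\nu$, for which the following holds. Suppose a $0.01$-valid adaptive procedure satisfies $\Pr_\eta(L_j\ge L_j^*-\varepsilon)\ge0.9$ outside a set of weight at most $\rho$, for every $\eta\in[\kappa,1-\kappa]^N$ and every oracle for $\eta$ with budget $B$. Then it uses $\Omega(B/(\rho s))$ expected labels for some such $\eta$.*

*For (b) and (c), take $M$ single-cell regions and the rule "$l>1/2$ or $u<1/2$".*

*(b) Every $\eta\in\{1/4,3/4\}^M$ has $B^*(\eta)\le200M$. Suppose a procedure reports all regions correctly with probability at least $1-\delta\ge3/4$ on each such $\eta$. Then it uses at least $M\ln(M/(8\delta))/(2\ln3)$ expected labels on one of them.*

*(c) Suppose a $0.01$-valid one-batch procedure reports each region with probability at least $1/2$ whenever $\eta\in[1/4,3/4]^M$ and $B^*(\eta)\le400M$. Then it uses at least $M^2$ expected labels.*

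*Proof.* (a) Take $G=\lfloor B/200\rfloor$ groups of $D=\lfloor1/(2\rho)\rfloor$ disjoint regions. Each region has $K=\lfloor1/(8s)\rfloor$ cells of weight $1/K$. In each group, independently choose a uniformly random *special* cell with mean $1/2$. All other cells have mean $\kappa$. Call a region *rich* if it contains a special cell.

The oracle takes $200$ labels from each special cell. It gives the rich region the lower endpoint $1/(4K)>\varepsilon$ if their average is at least $3/8$, and it uses trivial endpoints otherwise. Hoeffding's inequality shows that it is valid and succeeds in each group with probability at least $0.99$.

At most $\rho GD\le G/2$ regions are exceptional. Hence at least half of the rich regions have $\Pr(L_j>0)\ge0.89$. Comparison with the instance that is zero on region $j$ shows that the probability of outputting $L_j>0$ without seeing a positive label there is at most $0.01$. Averaged over groups, the procedure thus sees a positive label in the rich region with probability at least $0.44$.

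Fix a group and let $q=\lfloor D/(68s)\rfloor$. Couple the run with one in which this group has no special cell. The two agree until the special cell is queried, and the second run is independent of its position. A positive label therefore appears in the rich region within the first $q$ queries to the group with probability at most

$$q\Big(\frac1{KD}+\frac\kappa D\Big)\le\frac{17sq}D\le\frac14 .$$

On average, a group receives more than $q$ queries with probability at least $0.19$. The expected cost is at least $0.19\,GD/(68s)=\Omega(B/(\rho s))$.

(b) Taking $200$ labels per cell and using radius $1/8$ proves the bound on $B^*$. Now draw $\eta$ uniformly, and let $T$ be the procedure's expected cost. Given a transcript with $m_j$ labels from cell $j$, the means are independent. The less likely value of $\eta_j$ has probability at least $3^{-m_j}/2$.

With probability at least $1/2$, $\sum_jm_j\le2T$. On this event, convexity bounds the conditional probability of answering everything correctly by $e^{-z}$, where $z=(M/2)3^{-2T/M}$. Thus $\delta\ge(1-e^{-z})/2$, so $z\le4\delta$. Rearranging proves the claim.

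(c) If the expected cost is $T$, some cell receives at most $T/M$ expected labels. Give it mean $1/2+1/(4\sqrt M)$, and give the others mean $3/4$. An oracle can take $200M$ labels there and $200$ in each other cell, so $B^*\le400M$.

If that cell instead had mean $1/2$, it would be reported with probability at most $0.02$. The divergence between the two experiments is at most $T/(4M^2)$. Pinsker's inequality gives $0.48\le\sqrt{T/(8M^2)}$, so $T\ge M^2$. ∎

### A.8 Computing the Exact Design

**Proposition 2.** *In the exact mode, conclusions (i) and (ii) of Theorem 1 hold for a $\delta$-valid one-batch procedure that needs no fixed point. Its design takes a number of arithmetic operations and square roots polynomial in $M$, $N$, $B/\rho$, and $\log(1/(\kappa\delta))$. The label bound grows by a factor $O(\log^2(NB/(\rho\kappa\delta)))$.*

*Proof.* Keep $\theta=10^{-5}\rho/B$. Set $\ell=\ln(R/\delta)$ and $h=4\ell/\kappa$, where $R$ is the smallest power of two satisfying $\log_2(N(1+Rh))\le\theta R$. Starting from $n_i^0=1/N$, iterate

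$$z_i^t=\sum_j\nu_jc(u_{ji}(n^t)),\qquad n_i^{t+1}=n_i^t(1+z_i^t),\qquad 0\le t<R .$$

Here $u_j(n^t)$ is defined as in Lemma 2 and is found by solving a piecewise quadratic equation. Each step adds at most $h$ to the total rate, so $\sum_in_i^R\le1+Rh$. This gives the label bound. Since $z\le\log_2(1+z)$ on $[0,1]$,

$$\sum_tz_i^t\le\log_2(n_i^R/n_i^0)\le\theta R .$$

Sample at rates $n^R$ and thin the sample to each $n^t$. Output the largest lower endpoint and the smallest upper endpoint. A union bound gives $\delta$-validity. With $\tau_j=\max_t\tau_j^t$ and $\sigma_j=\min_t\sigma_j^t$, Lemma 1 gives (i). The last display implies $\sum_j\nu_j\min_tI_j^t\le\theta B$. Applying Markov's inequality, and then Lemma 3 at each region's minimizing $t$, gives (ii). ∎
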